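# A Short Convergence Proof for Gradient Tracking with Multiple Local SGD Steps

Claude

*Autonomous unpublished manuscript*

***Abstract*—The local stochastic gradient tracking (LSGT) algorithm of Ge and Chang lets each of $N$ agents take $E$ stochastic gradient steps between communications. We give a short, self-contained proof of its non-convex convergence theorem. The setting is the original one: smooth local costs whose average is bounded below, unbiased and independently sampled gradients of bounded variance, a common starting point, and a doubly stochastic, possibly non-symmetric mixing matrix that contracts disagreement. We measure all errors in one root-mean-square norm over the whole run. One elementary lemma, applied to the iterates and to the trackers, and the usual descent inequality then give two linear inequalities in two scalars. Solving them proves the theorem with smaller constants, on a larger range of stepsizes, and with the network terms reduced by a factor of $N$.**

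## I. INTRODUCTION

Many learning and control tasks ask a network of $N$ agents to solve

$$\min_{y\in\mathbb R^p} F(y)\triangleq\frac1N\sum_{n=1}^N f_n(y),\tag{1}$$

where only agent $n$ can sample gradients of the smooth, possibly non-convex cost $f_n$. Gradient tracking (GT) [3]–[5] copes with dissimilar costs by letting every agent maintain an estimate of the average gradient. Its stochastic form is analyzed in [6], [7]. To save communication, agents may take several steps between exchanges, with exact gradients [8] or stochastic ones [1], [9], [10].

Ge and Chang [1, Theorem 1] proved a non-convex convergence bound for one such method, LSGT, without symmetric mixing or an averaged initial tracker. Their proof, given in [2], bounds the drift within a round, the consensus error, the tracking error and the descent in four separate lemmas. It then controls the spectral radius of a $2\times2$ matrix and bounds a matrix inverse in a fifth lemma. Seven stepsize conditions are collected along the way.

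Later analyses of stochastic GT on time-varying networks also apply to this iteration. Alghunaim [11] constructs a time-varying quadratic Lyapunov norm. Song, Huang and Pu [12] treat non-convex costs by combining several window estimates in a Lyapunov function. These works allow much more general networks, but the bounds listed in Table I lose powers of $E$ when specialized to LSGT.

**TABLE I: Dependence on $E$ and $N$ in analyses of GT with skipped communication**

| Analysis | Costs | Mixing | Initial tracker | Stepsize $\gamma$ | Network noise term |
|---|---|---|---|---|---|
| [1], [2] | non-convex | d.s. | local | $O(1/(NE))$ | $NE^2\gamma^2$ |
| [9] | non-convex | d.s., symmetric | averaged | $O(1/E)$ | $E^2\gamma^2$ |
| [11] | convex | d.s., time-varying | local | $O(1/E^2)$ | $E^3\gamma^2$ |
| [12] | non-convex | d.s., time-varying | local | $O(1/E^2)$ | $E^4\gamma^2$ |
| This paper | non-convex | d.s. | local | $O(1/E)$ | $E^2\gamma^2$ |

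Here "d.s." means doubly stochastic, and dependence on the spectral gap is omitted. The last entry for [9] is the order corresponding to its Theorem 4.1.

In this paper we prove the theorem of [1], under its assumptions, without a Lyapunov function, a matrix recursion or any unrolling over rounds. We average over all rounds first and take square roots, so that errors add by the triangle inequality. We also maximize over the position within a round, so that one number controls both the consensus error and the local drift.

Several ingredients are borrowed. Bounding root-sum-of-squares norms of GT errors by one another goes back, for deterministic convex problems, to Xu, Zhu, Soh and Xie [4]. Closing such a cycle of bounds is the small-gain method, used for GT by Nedić, Olshevsky and Shi [5]. Measuring drift from the average at the start of a round follows [13] and [2, Lemma 1], and the descent step is standard [7], [14]. Our contribution is to combine these in Lemma 1, which replaces the separate drift, consensus and tracking analyses.

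**Notation:** $\mathbf 1$ is the all-one vector and $J=\frac1N\mathbf 1\mathbf 1^\top$. We write $\|\cdot\|$ for the Euclidean or spectral norm and $\|\cdot\|_F$ for the Frobenius norm. A matrix $X\in\mathbb R^{N\times p}$ has rows $x_n^\top$ and row average $\bar x^\top$. The matrix $\nabla\mathbf f(X)$ has rows $\nabla f_n(x_n)^\top$.

## II. PROBLEM SETTING

The agents communicate over a graph through a mixing matrix $W\in\mathbb R^{N\times N}$. We use the five assumptions of [1], [2].

**Assumption 1** *The communication graph is connected.*

**Assumption 2** *The mixing matrix satisfies*

$$W\mathbf 1=\mathbf 1,\qquad \mathbf 1^\top W=\mathbf 1^\top,\qquad \lambda\triangleq\|W-J\|<1.\tag{2}$$

The number $\lambda$ is the $\lambda_w$ of [1]. It is called the second largest eigenvalue there, and is defined by this norm in [2, Assumption 2].

**Assumption 3** *There is a constant $\underline F$ with $F\ge\underline F$ on $\mathbb R^p$.*

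**Assumption 4** *Every $\nabla f_n$ is $L$-Lipschitz. Hence*

$$\|\nabla\mathbf f(X)-\nabla\mathbf f(X')\|_F\le L\|X-X'\|_F.\tag{3}$$

**Assumption 5** *Suppose the agents draw mini-batch gradients $g_1,\dots,g_N$, with batch size $|\mathcal I|$, at points $x_1,\dots,x_N$. Conditionally on all earlier draws, the $g_n$ are independent and*

$$\mathbb E[g_n]=\nabla f_n(x_n),\qquad \mathbb E\|g_n-\nabla f_n(x_n)\|^2\le s^2\triangleq\sigma^2/|\mathcal I|.\tag{4}$$

The conditioning and the independence are implicit in [1], whose bound needs them. For example, if all agents had cost $Ly^2/2$ and shared one additive noise of variance $s^2$, LSGT would be plain SGD. Its limiting error $L\gamma s^2/(2-L\gamma)$ would violate that bound for $N>80$ and small $\gamma$.

## III. THE LSGT ALGORITHM

The rows of $Y$, $V$ and $G$ hold the agents' iterates, trackers and stochastic gradients.

**Algorithm 1** (LSGT [1]). Give every agent the same deterministic point $\bar y^0$, draw $G^0$ at $Y^0=\mathbf 1(\bar y^0)^\top$, and set $V^0=G^0$. In round $r=0,1,\dots$:

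1. Set $Y^{r,0}=WY^r$, $V^{r,0}=WV^r$ and $G^{r,0}=G^r$.
2. For $q=1,\dots,E$, set $Y^{r,q}=Y^{r,q-1}-\gamma V^{r,q-1}$, draw $G^{r,q}$ at $Y^{r,q}$, and set $V^{r,q}=V^{r,q-1}+G^{r,q}-G^{r,q-1}$.
3. Set $(Y^{r+1},V^{r+1},G^{r+1})=(Y^{r,E},V^{r,E},G^{r,E})$.

Summing the local updates gives, for $0\le q\le E$,

$$Y^{r,q}=WY^r-\gamma\sum_{j=0}^{q-1}V^{r,j},\tag{5a}$$

$$V^{r,q}=WV^r+G^{r,q}-G^r.\tag{5b}$$

Since $JW=J$ and $V^0=G^0$, induction in (5b) gives the tracking identities

$$JV^r=JG^r,\qquad JV^{r,q}=JG^{r,q}.\tag{6}$$

The gradient $G^{r,0}$ is drawn before mixing. We therefore write $X^{r,q}$ for the point at which $G^{r,q}$ is drawn:

$$X^{r,0}=Y^r,\qquad X^{r,q}=Y^{r,q}\quad(1\le q\le E).$$

In every case $JX^{r,q}=JY^{r,q}$. By (3), (4) and induction, all these matrices have finite second moments.

**Remark 1** *(Comparison with [11], [12])* LSGT is GT with mixing matrix $W$ at every $E$-th step and $I$ otherwise. On a general time-varying network, mixing can separate successive gradient differences within a window. Here they telescope, and (5b) contains only two gradients for every $E$. This is the structure behind the better powers of $E$ in Table I.

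## IV. CONVERGENCE ANALYSIS

Let $\Delta=F(\bar y^0)-\underline F$, and let $\phi_v^0=\mathbb E\|V^0-JV^0\|_F^2$ be the initial tracking error. For $T\ge1$, define $h\ge0$ by

$$h^2=\frac1T\sum_{r=0}^{T-1}\mathbb E\Big\|\frac1N\sum_{n=1}^N\nabla f_n(y_n^r)\Big\|^2 .$$

**Theorem 1** *Let Assumptions 1 to 5 hold, and let $\gamma>0$ satisfy*

$$\eta\triangleq\frac{\gamma EL}{(1-\lambda)^2}\le\frac1{20}.\tag{7}$$

*Then, for every $T\ge1$, Algorithm 1 satisfies*

$$h^2\le\frac{4\Delta}{\gamma ET}+\frac{2L\gamma\sigma^2}{N|\mathcal I|}+\frac{640E^2L^2\gamma^2}{(1-\lambda)^4}\Big(\frac{\sigma^2}{|\mathcal I|}+\frac{\phi_v^0}{NT}\Big).\tag{8}$$

For a sequence of random $N\times p$ matrices indexed by the round $r$, put

$$\|Z^r\|_T\triangleq\Big(\frac1{NT}\sum_{r=0}^{T-1}\mathbb E\|Z^r\|_F^2\Big)^{1/2},$$

where $r$ is a dummy index on the left. This is an $L^2$ norm, so it obeys the triangle inequality. The orthogonal projections $J$ and $I-J$ do not increase it, and (3) holds in it. Moreover,

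$$h=\|J\nabla\mathbf f(Y^r)\|_T,\qquad \|G^{r,q}-\nabla\mathbf f(X^{r,q})\|_T\le s.\tag{9}$$

**Lemma 1** *Let square-integrable matrices satisfy $Z^{r,q}=WZ^r+U^{r,q}$ for $0\le q\le E$, and $Z^{r+1}=Z^{r,E}$, with $W$ as in (2). Define*

$$d_Z=\max_{0\le q\le E}\|Z^{r,q}-JZ^r\|_T,\qquad z_0=\Big(\frac{\mathbb E\|Z^0-JZ^0\|_F^2}{NT}\Big)^{1/2}.$$

*Then*

$$\|Z^r-JZ^r\|_T\le z_0+d_Z,\qquad (1-\lambda)d_Z\le z_0+\max_{0\le q\le E}\|U^{r,q}\|_T.$$

*Proof:* We have $Z^{r+1}-JZ^{r+1}=(I-J)(Z^{r,E}-JZ^r)$. Separating the term $r=0$ therefore gives $\|Z^r-JZ^r\|_T^2\le z_0^2+d_Z^2$, and the first claim follows. Since $(W-J)J=0$,

$$Z^{r,q}-JZ^r=(W-J)(Z^r-JZ^r)+U^{r,q}.$$

Thus $d_Z\le\lambda(z_0+d_Z)+\max_q\|U^{r,q}\|_T$, which gives the second claim. ∎

*Proof of Theorem 1:* By (5), Lemma 1 applies to $Y$ with $z_0=0$, and to $V$ with $z_0=v_0\triangleq(\phi_v^0/(NT))^{1/2}$. Write $d=d_Y$. The first claim of the lemma (for $q=0$) and the definition of $d$ (for $q\ge1$) give

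$$\|X^{r,q}-JY^r\|_T\le d\qquad(0\le q\le E).\tag{10}$$

*Step 1: bounding $d$ by $h$.* By (3), (9) and (10), $\|G^{r,q}-G^r\|_T\le2s+2Ld$. By (6) and (9), $\|V^{r,j}\|_T\le d_V+\|JG^r\|_T\le d_V+h+s$. So Lemma 1, applied to (5b) and (5a), yields

$$(1-\lambda)d_V\le v_0+2s+2Ld,\qquad (1-\lambda)d\le\gamma E(d_V+h+s).$$

Eliminating $d_V$ and using $1-\lambda\le1$, we get

$$Ld\le\eta\,(v_0+3s+h+2Ld).\tag{11}$$

*Step 2: bounding $h$ by $d$.* By (6), $\bar y^{r,q+1}=\bar y^{r,q}-\gamma\bar g^{r,q}$ for $0\le q<E$. Also $\bar y^{r,E}=\bar y^{r+1,0}$. Put

$$a^{r,q}=\nabla F(\bar y^{r,q}),\qquad m^{r,q}=\frac1N\sum_{n=1}^N\nabla f_n(x_n^{r,q}).$$

The draws preceding $G^{r,q}$ determine both vectors. Given those draws, $\bar g^{r,q}$ has mean $m^{r,q}$ and variance at most $s^2/N$. Since $F$ is $L$-smooth and $\gamma L\le1$,

$$\begin{aligned}\mathbb E\big[F(\bar y^{r,q+1})-F(\bar y^{r,q})\big]&\le\gamma\,\mathbb E\Big[\tfrac12\|m^{r,q}\|^2-\langle a^{r,q},m^{r,q}\rangle\Big]+\frac{L\gamma^2s^2}{2N}\\&=\frac\gamma2\,\mathbb E\Big[\|a^{r,q}-m^{r,q}\|^2-\|a^{r,q}\|^2\Big]+\frac{L\gamma^2s^2}{2N}.\end{aligned}\tag{12}$$

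For each $q$, (3) and (10) give

$$\frac1T\sum_{r=0}^{T-1}\mathbb E\|a^{r,q}-m^{r,q}\|^2\le L^2\|(I-J)X^{r,q}\|_T^2\le L^2d^2,$$

because $(I-J)X^{r,q}=(I-J)(X^{r,q}-JY^r)$. The rows of $J\nabla\mathbf f(JX^{r,q})$ all equal $(a^{r,q})^\top$. Summing (12) over the $ET$ steps and using $F\ge\underline F$ therefore gives

$$\frac1E\sum_{q=0}^{E-1}\|J\nabla\mathbf f(JX^{r,q})\|_T^2\le A^2+L^2d^2,\qquad A\triangleq\Big(\frac{2\Delta}{\gamma ET}+\frac{L\gamma s^2}{N}\Big)^{1/2}.$$

Hence some $q$ has $\|J\nabla\mathbf f(JX^{r,q})\|_T\le A+Ld$. By (10),

$$\|Y^r-JX^{r,q}\|_T\le\|Y^r-JY^r\|_T+\|J(JY^r-X^{r,q})\|_T\le2d.$$

Together with (3) and (9), this gives

$$h\le A+3Ld.\tag{13}$$

*Step 3: solving the two inequalities.* Insert (13) into (11). Since $5\eta\le\frac14$, we obtain $Ld\le\frac43\eta(v_0+3s+A)$. Then (13) gives

$$h\le\tfrac65A+4\eta(v_0+3s).$$

Two uses of the Cauchy–Schwarz inequality now yield

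$$h^2\le\Big(\tfrac{18}{25}+\tfrac14\Big)\Big(2A^2+64\eta^2(v_0+3s)^2\Big)\le2A^2+640\eta^2(s^2+v_0^2),$$

which is (8). ∎

It remains to check that Theorem 1 contains the published statement. That statement assumes the stepsize conditions of [2, Theorem 1]. We need only two of them, numbered (26) and (31) there:

$$\gamma\le\frac{3(1-\lambda^2)^2}{320(1+7\lambda^2)(1+\lambda^2)[1+8(E-1)\lambda]NL},\qquad \gamma\le\frac1{62E(1+\lambda^2)NL}.\tag{14}$$

**Corollary 1** *([1, Theorem 1]) Under Assumptions 1 to 5 and (14),*

$$h^2\le\frac{4\Delta}{\gamma ET}+\frac{40L\gamma\sigma^2}{N|\mathcal I|}+\frac{16(1+7\lambda^2)^2E^2L^2\gamma^2}{(1-\lambda^2)^4}\Big(\frac{2577N\sigma^2}{|\mathcal I|}+\frac{111\phi_v^0}{T}\Big).\tag{15}$$

*Proof:* If $\lambda\ge\frac18$, then $1+8(E-1)\lambda\ge E$, so the first condition gives $\eta\le\frac{3(1+\lambda)^2}{320(1+\lambda^2)}\le\frac6{320}$. If $\lambda<\frac18$, the second gives $\eta\le\frac1{62}\cdot\frac{64}{49}$. In both cases (7) holds.

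By Cauchy–Schwarz, $(1+\lambda)^2\le\frac87(1+7\lambda^2)$. Therefore

$$\frac{640}{(1-\lambda)^4}=\frac{640(1+\lambda)^4}{(1-\lambda^2)^4}\le53\cdot\frac{16(1+7\lambda^2)^2}{(1-\lambda^2)^4}.$$

Since $53\le111\le2577$, each term of (8) is at most the corresponding term of (15). ∎

The linear speedup in $N$ and $E$ follows as well.

**Corollary 2** *Let Assumptions 1 to 5 hold. Let $\gamma=\sqrt{N/(ET)}$, $E\le(T/N^3)^{1/3}$ and $T\ge400NEL^2/(1-\lambda)^4$. Then*

$$h^2\le\frac1{\sqrt{NET}}\bigg[4\Delta+\frac{2L\sigma^2}{|\mathcal I|}+\frac{640L^2}{(1-\lambda)^4}\Big(\frac{\sigma^2}{|\mathcal I|}+\frac{\phi_v^0}{NT}\Big)\bigg].$$

*Proof:* The lower bound on $T$ is (7), and the bound on $E$ gives $E^2\gamma^2=NE/T\le1/\sqrt{NET}$. Substitute these into (8). ∎

**Remark 2** *(Network size and connectivity)* Corollary 1 of [1] requires $E\le(T/N^5)^{1/3}$. The weaker requirement above comes from the factor $N$ saved in (8). The resulting orders were obtained in [9, Theorem 4.1] for symmetric $W$ and an averaged initial tracker. We do not improve the exponent of $1-\lambda$ in [1]. The noise terms in [11], [12] have exponent three instead of four, with the higher powers of $E$ shown in Table I.

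**Remark 3** *(Data heterogeneity)* Differences between the local costs enter the proof only through $v_0$, the initial term in Lemma 1. Their contribution to (8) therefore decays as $1/T$.

## V. CONCLUSION

We have reproved the convergence theorem for LSGT under its original assumptions, with a smaller bound and the single stepsize condition (7). In a norm taken over the whole run, the network gives inequality (11) and the descent of the average iterate gives inequality (13). The theorem follows by solving this pair.
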